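# Linear, Quadratic and Unbounded Windows for Learning Controlled Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a window of data must be for its statistics to determine a controlled dynamical system of dimension $n$. With independent random actions, length $2n-1$ is known to suffice. We show that the answer changes when actions are correlated in time, even if they ignore the observations. Length $\binom{2n}{2}$ suffices under every blind policy that gives all action sequences positive probability. Quadratic length is necessary, even with two actions and two observations. Telling a system from a fair coin takes length exactly $\binom{n+1}{2}$ in the worst case, compared with at most $n$ for independent actions. We also give a two-stage regression method that is $\sqrt N$-consistent under these policies, with a window depending only on $n$. Finally, we show that no finite window suffices under unknown non-blind policies, and we find the exact number of states at which policy-free moment conditions disappear for almost all systems.

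## 1 Introduction

| Data collection policy | Window that always suffices | Window that can fail |
|---|---|---|
| Independent actions (classical) | $2n-1$ | |
| **Blind and exploring** | $\binom{2n}{2}$ | $\binom{n+1}{2}-1$ |
| **Blind and exploring, binary alphabets, $n\ge7$** | $\binom{2n}{2}$ | $\lfloor n^2/4\rfloor-1$ |
| **Unknown and non-blind, $n\ge3$** | none | every length |

*Table 1: Window lengths for identifying a system of dimension $n$. The bold rows are proved here.*

Spectral algorithms learn a dynamical system from the frequencies of short windows of data. Hefny, Downey and Gordon (2018) cast these algorithms, for controlled systems, as two-stage regression on a finite history and a finite future. They assume that training data come from a *blind* policy, one that ignores observations, and they leave unknown non-blind policies open.

A blind policy can still have memory. In one of their experiments, for instance, a car is steered by a sine wave. The actions inside a window then carry information about earlier actions, and hence about the state in which the window starts. Each action sequence is effectively tried from a different unknown state. Does some window, of length depending only on the dimension, still determine the system? If so, how long must it be?

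There are three difficulties. First, a predictive state lists the outcomes of several experiments from one state, and here no two experiments need share a state. Second, letting the system forget its past takes a time that is not bounded in terms of the dimension, and it removes the bias only approximately. Third, a lower bound cannot choose the starting states freely, since one stationary policy must produce them all.

Our contributions are as follows (see Table 1). (1) We show that a quadratic window identifies every system under every exploring blind policy (Section 4.3). (2) We give a consistent two-stage regression method with a fixed window (Section 4.2). (3) We prove quadratic lower bounds, one of which meets the upper bound exactly (Section 5). (4) We show that no finite window suffices for unknown non-blind policies, with a sharp threshold for the existence of policy-free moment conditions (Section 6).

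## 2 Related Work

Two stochastic machines with $n$ and $n'$ states and given initial distributions are equivalent if they agree on experiments of length $n+n'-1$ (Paz 1971). This gives the first row of Table 1. For generic uncontrolled hidden Markov models, logarithmic windows suffice (Huang et al. 2016). Sontag, Wang and Megretski (2009) ask which inputs identify a bilinear system from a fixed initial state. In all these works the starting state does not vary with the experiment.

Correlated inputs are a familiar issue in subspace identification. For linear systems the bias can be removed exactly, because the response to an input does not depend on the state (Van Overschee and De Moor 1996). For bilinear systems, Favoreel, De Moor and Van Overschee (1999) assume white inputs, while Chen and Maciejowski (2000) accept an error that decreases with the window. We know of no earlier exact, dimension-only window bound for hidden-state systems under arbitrary exploring inputs.

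Our upper bound uses *homing* experiments, which reveal the final state of a machine (Moore 1956; Hibbard 1961). Rivest and Schapire (1993) used them to learn deterministic automata without resets, and Sontag (1979) studied final-state determination for polynomial systems. Lemma A.1 is the linear form of this classical argument, and we do not claim it as new. The second stage of our estimator is a bridge equation in the sense of Miao, Geng and Tchetgen Tchetgen (2018). Such equations normally require a completeness assumption, whereas we prove the completeness that we need.

Non-blind data can be handled by importance weights (Bowling et al. 2006), or by likelihood methods on whole episodes (Zhang and Jiang 2025). The closest work to Section 6 is in panel econometrics. Bonhomme (2012) eliminates unknown latent distributions, and Bonhomme, Dano and Graham (2025) characterize moments that are also robust to feedback. Their latent variable is constant and may drive the feedback. Ours evolves, the policy cannot see it, and the data are stationary.

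## 3 Formulation

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, each with at least two elements. A *word* is a sequence of actions. A *test* $\tau=(w,y)$ is a word $w$ together with an observation sequence $y$ of the same length $j$. Given matrices $M_{ao}$, we write
$$M_\tau=M_{w_jy_j}\cdots M_{w_1y_1},\qquad T_a=\sum_oM_{ao},\qquad T_w=T_{w_j}\cdots T_{w_1}.$$
Given also a functional $\mathbf 1^\top$, we let $\Gamma_w$ be the matrix with rows $\mathbf 1^\top M_{(w,y)}$, indexed by $y$.

### 3.1 Model Definition

**Definition 1.** A *system of dimension $n$* consists of $n\times n$ matrices $M_{ao}$, a functional $\mathbf 1^\top$ and a nonempty compact convex set of states $\Omega\subseteq\{x:\mathbf 1^\top x=1\}$ such that:

- each $M_{ao}$ maps $\Omega$ into the cone over $\Omega$, and $\mathbf 1^\top T_a=\mathbf 1^\top$;
- the system forgets: $\max_{|w|=j}\operatorname{diam}(T_w\Omega)\to0$ as $j\to\infty$.

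Applying $w$ from state $x$ produces observations with law $\Gamma_wx$. By Lemma A.1, tests of length $n-1$ determine all predictions linearly. Such a system is therefore a predictive state controlled model in the sense of Hefny et al. (2018).

The main example is a *positive IO-HMM* (input-output hidden Markov model). Here $\Omega$ is the simplex, and $M_{ao}(s',s)>0$ is the probability of emitting $o$ and moving to $s'$ when $a$ is applied in state $s$.

A *blind policy* is a stationary law for $(a_t)_{t\in\mathbb Z}$. It is *exploring* if every word has positive probability. The *white* policy draws independent uniform actions. By forgetting, the limit
$$x_t=\lim_{j\to\infty}T_{a_{t-1}}\cdots T_{a_{t-j}}x$$
exists and does not depend on $x\in\Omega$. Given all actions, $o_{t:t+j-1}$ has law $\Gamma_{a_{t:t+j-1}}x_t$.

The *$L$-window law* is the law of $(a_{1:L},o_{1:L})$. It satisfies
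$$\Pr[o_{1:L}=\cdot\mid a_{1:L}=w]=\Gamma_wb_w,\qquad b_w=\mathbb E[x_1\mid a_{1:L}=w]\in\Omega.\tag{1}$$
Under the white policy, all $b_w$ equal one vector $\bar x$. Two systems are *equivalent* if they generate the same process under the white policy. They then agree on the probability of every test after every history.

### 3.2 Blindness Does Not Remove Confounding

Two-stage regression with history length $m$ and future length $k$ uses only the window law with $L=m+k+1$. In the notation of Hefny et al. (2018), both of their first-stage methods rest on the identity
$$\mathbb E[\psi^o_t\mid\psi^a_t,\psi^h_t]=\mathbb E[Q_t\mid\psi^h_t]\,\psi^a_t .$$
Here $\psi_t^h$, $\psi^a_t$ and $\psi^o_t$ encode the finite history, future actions and future observations, and $Q_t$ is the predictive state.

The identity holds for blind policies that are Markov of order at most $m$, but not for all blind policies. Take $\pm1$-valued actions with $\mathbb E[a_t\mid a_{<t}]=a_{t-m-1}/2$, and let $o_t=a_{t-m-1}$. The last $m$ action-observation pairs are independent of $(a_t,o_t)$. The left side gives $o_t$ mean $a_t/2$, and the right side gives it mean $0$. Their consistency guarantee thus needs the identity as an additional hypothesis.

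## 4 Learning Under a Blind Policy

### 4.1 Homing Words

Call a word $u$ *homing* if, for every test $\tau$, there is a vector $h$ with
$$\mathbf 1^\top M_\tau T_u=h^\top\Gamma_u.\tag{2}$$
The law of the observations made during $u$ then determines all predictions after $u$, whatever the starting state was. A homing word of length $\binom n2$ always exists (Lemma A.1).

### 4.2 Two-Stage Regression and Learning Algorithm

We estimate $h$ in (2), using the other actions in the window, both past and future, as instruments. Below, $X^+$ is the pseudo-inverse of $X$ after singular values smaller than $\lambda$ are set to zero. All probabilities are replaced by empirical frequencies.

**Algorithm 1: Two-stage regression with homing**

*Input:* a dimension bound $n$ and $N$ windows of length $L=n(\ell+3n-2)$, where $\ell=\binom n2$. Set $\lambda=N^{-1/4}$.

1. **S1.** For each $u\in\mathcal A^\ell$ and each test $\tau=(v,y)$ of length at most $2n-1$, form a matrix $X$ and a vector $Y$. They have one row for each pair $(w,t)$ such that $uv$ occurs in $w\in\mathcal A^L$ at position $t$:
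$$X_{(w,t)}=\Pr[o_{t:t+\ell-1}=\cdot\mid a_{1:L}=w],\qquad Y_{(w,t)}=\Pr[o_{t+\ell:t+\ell+|v|-1}=y\mid a_{1:L}=w].$$
2. **S2.** Set $h_{u,\tau}=X^+Y$. Select the lexicographically first $u$ for which $\|Xh_{u,\tau}-Y\|\le\lambda$ for all $\tau$. Put
$$\mu(\tau)=h_{u,\tau}^\top\Pr[o_{1:\ell}=\cdot\mid a_{1:\ell}=u].$$
3. For tests $\tau,\tau'$ of length at most $n-1$, set $H_{\tau,\tau'}=\mu(\tau'\tau)$ and $(H_{ao})_{\tau,\tau'}=\mu(\tau'(a,o)\tau)$.

*Output:* the operators $B_{ao}=H_{ao}H^+$ and the column $q_0$ of $H$ indexed by the empty test.

Step 3 is the usual spectral realization (Hsu, Kakade and Zhang 2012). The prediction for a test $\tau$ is the empty-test entry of $B_\tau q_0$.

### 4.3 Theoretical Guarantees

**Theorem 2.** *Suppose that systems of dimensions $n$ and $n'$, each driven by an exploring blind policy, have the same $L$-window law for some $L\ge\binom{n+n'}{2}$. Then they are equivalent.*

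**Theorem 3.** *Let a system of dimension at most $n$ be driven by an unknown exploring blind policy. Suppose that the empirical window law has error $O_p(N^{-1/2})$. Then the output of Algorithm 1 is within $O_p(N^{-1/2})$ of fixed operators and a fixed vector that predict every test exactly from some state $x_*\in\Omega$. These determine the system up to equivalence.*

The sampling hypothesis holds for independent windows. It also holds for a single trajectory of a positive IO-HMM under a Markov policy with positive transition probabilities. Neither theorem assumes a rank condition, and neither window depends on the mixing time or on the memory of the policy.

Algorithm 1 uses a cubic window so that its regressions can be linear. Its running time is polynomial in the size of the table of windows, which is exponential in $L$. The constants in Theorem 3 depend on the system and the policy. Both proofs are in Appendix A.

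## 5 Systems That Require Quadratic Windows

The *fair coin* is the system of dimension one that emits independent uniform signs, whatever the actions.

**Theorem 4.** *Consider either of the following cases:*

- **(I)** $n\ge2$, $|\mathcal A|=n+1$ *and* $L=\binom{n+1}{2}-1$;
- **(II)** $n\ge7$, $|\mathcal A|=2$ *and* $L=\lfloor n^2/4\rfloor-1$.

*There are an $n$-state positive IO-HMM with binary observations and a finite-order Markov blind policy with positive transition probabilities such that:*

1. *the system is not equivalent to the fair coin;*
2. *under this policy, the system and the fair coin have the same $L$-window law.*

No method based on these windows can detect that the actions have any effect, even with infinite data and full knowledge of the policy. Theorem 2 with $n'=1$ shows that one more step always suffices in case (I). The worst-case window for telling a system from a coin is therefore exactly $\binom{n+1}{2}$.

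The systems are chains of slowly leaking integrators whose output is costly to read. For each word of length $L$, some starting state cancels every reading in that word. The main step is to find one stationary policy that supplies, on average, a cancelling state for every overlapping window at once. The proof is in Appendix B.

## 6 Learning Under an Unknown Non-Blind Policy

A *finite-memory policy* draws $a_t$ from a positive distribution depending on the last $m$ action-observation pairs, for some $m$. With a positive IO-HMM it generates a unique stationary process.

A function $f$ of $L$ consecutive pairs is a *policy-free moment* of a system if it has mean zero under every finite-memory policy. It is *trivial* if it has the form $g(\text{first }L-1\text{ pairs})-g(\text{last }L-1\text{ pairs})$. A trivial moment has mean zero under every stationary process.

**Theorem 5.** *Consider positive IO-HMMs with $n$ states.*

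1. *If $n(|\mathcal A|-1)<|\mathcal A||\mathcal O|-1$, every such system has a nontrivial policy-free moment with $L=1$.*
2. *If $n(|\mathcal A|-1)\ge|\mathcal A||\mathcal O|-1$, Lebesgue-almost every system $M$ has no nontrivial policy-free moment of any length. Moreover, for every $L$ and $\epsilon>0$, it has a neighbourhood with the following property. Every system in the neighbourhood reproduces the white-policy $L$-window law of $M$ exactly, under some finite-memory policy whose action probabilities are within $\epsilon$ of uniform.*

For binary alphabets the second case starts at three states. The neighbourhood contains systems inequivalent to $M$, since moving a little mass from $M_{ao}$ to $M_{ao'}$ changes the one-step white law. So no fixed window identifies $M$, even locally, and even when the actions look white within the window. The neighbourhood depends on $L$, so growing windows are not ruled out. The proof is in Appendix C.

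## 7 Conclusion

The window needed to identify a controlled system is at most linear in its dimension for white actions, quadratic in the worst case for blind exploration, and unbounded for unknown feedback. For two arbitrary systems of dimension $n$, our blind bounds $\binom{n+1}2$ and $\binom{2n}2$ differ by a factor of less than four. We have not closed this gap. It also remains to find a linear-algebraic estimator with a quadratic window and to treat continuous alphabets.

## A Theoretical Analysis of Blind Policies

**Lemma A.1 (Homing).** *Let $M_{ao}$ be $d\times d$ matrices with $\mathbf 1^\top T_a=\mathbf 1^\top\ne0$. Put $\mathcal N_j=\bigcap_{|w|=j}\ker\Gamma_w$ and $\mathcal N=\bigcap_j\mathcal N_j$. Then $\mathcal N=\mathcal N_{d-1}$, and this space is invariant under every $M_{ao}$. There is a word $u$ of length $\binom d2$ with $T_u\ker\Gamma_u\subseteq\mathcal N$. Such a word is homing.*

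*Proof.* Summing over the last observation gives $\mathcal N_{j+1}\subseteq\mathcal N_j$. Also $\mathcal N_{j+1}=\bigcap_{a,o}M_{ao}^{-1}\mathcal N_j$, where $M_{ao}^{-1}$ denotes preimage. The chain therefore starts at dimension $d-1$ and decreases strictly until it stabilizes at an invariant subspace. This proves the first two claims.

Let $Z_u=T_u\ker\Gamma_u$. If $\Gamma_{uv}x=0$, summing over the later observations gives $\Gamma_ux=0$, and summing over the earlier ones gives $\Gamma_vT_ux=0$. Hence
$$Z_{uv}\subseteq T_v(Z_u\cap\ker\Gamma_v).\tag{3}$$
In particular, the property $Z_u\subseteq\mathcal N$ survives extension of $u$, so it is enough to find a word of length at most $\binom d2$.

Passing to the quotient by $\mathcal N$, we may assume $\mathcal N=0$. Then $\dim\mathcal N_j\le d-1-j$ for $j\le d-1$. Start from the empty word, for which $\dim Z_u=d-1$. If $\dim Z_u=r\ge1$, then $Z_u\not\subseteq\mathcal N_{d-r}$. By (3), some $v$ of length $d-r$ gives $\dim Z_{uv}<r$. We reach dimension zero after at most $\sum_{r=1}^{d-1}(d-r)=\binom d2$ letters.

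Finally, each functional $\mathbf 1^\top M_\tau T_u$ vanishes on $\ker\Gamma_u$, which is (2). ∎

**Lemma A.2 (Instruments).** *Let $S$ be the span of the values of $x_1$ over all action sequences. Let the policy be blind and exploring, let $g$ be a word, and let $L\ge n(|g|+n-1)$. Then the vectors $b_{w,t}=\mathbb E[x_t\mid a_{1:L}=w]$, over all $(w,t)$ with $g$ occurring in $w$ at position $t$, span $S$.*

*Proof.* The space $S$ is invariant under each $T_a$ and contains every $b_{w,t}$. For $x\in S\cap\Omega$, the span of $\{T_vx:|v|\le n-1\}$ is invariant under each $T_a$, because these spans grow strictly with the length until they stabilize. By forgetting, it contains all values of $x_1$, so it equals $S$.

Suppose that a functional $f$ is nonzero on $S$ but vanishes on all the stated vectors. We construct words $v_1,v_2,\dots$ and subspaces
$$K_j=\{x\in S:\ f(T_{v_1g\cdots v_{i-1}gv_i}\,x)=0\text{ for all }i\le j\}.$$
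While $K_j$ meets $\Omega$, pick $x\in K_j\cap\Omega$. By the first paragraph, some $v_{j+1}$ of length at most $n-1$ satisfies $f(T_{v_{j+1}}T_{v_1g\cdots v_jg}\,x)\ne0$. Then $K_{j+1}\subsetneq K_j$. Hence $K_j\cap\Omega=\emptyset$ for some $j\le n$.

Extend $v_1g\cdots v_jg$ to a word $w$ of length $L$. Since $b_{w,t}=T_{w_{1:t-1}}b_w$, our assumption on $f$ gives $b_w\in K_j\cap\Omega$. This is a contradiction. ∎

### A.1 Proof of Theorem 2

Apply Lemma A.1 to the matrices $M_{ao}\oplus M'_{ao}$ with the sum of the two functionals. This gives a word $u$ of length $\binom{n+n'}2$. By (1), equality of the window laws gives $\Gamma_ub_u=\Gamma'_ub'_u$. Thus $(b_u,-b'_u)$ lies in the kernel for the direct sum, and its image after $u$ lies in $\mathcal N$. In other words, the states $x=T_ub_u$ and $x'=T'_ub'_u$ predict all tests identically.

Let $\bar T=|\mathcal A|^{-1}\sum_aT_a$. Each number $\mathbf 1^\top M_\tau\bar T^jx$ is a fixed linear combination of predictions from $x$, so it equals its primed counterpart. By forgetting, $\bar T^jx\to\bar x$ and $\bar T'^jx'\to\bar x'$. The white-policy processes therefore coincide. ∎

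### A.2 Proof of Theorem 3

First use exact probabilities and ordinary pseudo-inverses. We have
$$X_{(w,t)}=(\Gamma_ub_{w,t})^\top,\qquad Y_{(w,t)}=\mathbf 1^\top M_\tau T_ub_{w,t}.$$
If $u$ is homing, all the equations $Xh=Y$ are solvable, and such a $u$ of length $\ell$ exists.

Conversely, let $u$ be any word for which they are all solvable. For a solution $h$, the functional $h^\top\Gamma_u-\mathbf 1^\top M_\tau T_u$ vanishes on every $b_{w,t}$ in the regression. Since $|uv|\le\ell+2n-1$, Lemma A.2 shows that it vanishes on $S$, which contains $b_u$. Therefore
$$\mu(\tau)=\mathbf 1^\top M_\tau x_*,\qquad x_*=T_ub_u\in\Omega.$$

It follows that $H=FR$ and $H_{ao}=FM_{ao}R$, where $F$ has rows $\mathbf 1^\top M_\tau$ and $R$ has columns $M_{\tau'}x_*$. Both $\ker F=\mathcal N$ and the column space of $R$ are invariant under every $M_{ao}$. For $x$ in that column space, $HH^+Fx=Fx$, so $RH^+Fx-x\in\mathcal N$. Hence $B_{ao}Fx=FM_{ao}x$. As $q_0=Fx_*$, induction gives $B_\tau q_0=FM_\tau x_*$ for every test $\tau$. Its empty-test entry is $\mathbf 1^\top M_\tau x_*$. By the last paragraph of A.1, these predictions determine the system.

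Now use empirical probabilities. All conditioning events have positive probability, so the finitely many $X$ and $Y$ have error $O_p(N^{-1/2})$. Since $N^{-1/2}\ll\lambda\ll1$, Weyl's inequality shows that truncation recovers each rank with probability tending to one. The pseudo-inverse is locally Lipschitz on matrices of fixed rank. So every $h_{u,\tau}$ and every residual has error $O_p(N^{-1/2})$.

With probability tending to one, the algorithm thus selects the first $u$ whose population residuals all vanish. The same perturbation argument applies to $H^+$ and completes the proof. ∎

## B Proof of Theorem 4

### B.1 Two Constructions

Both constructions have actions $+$ and $-$. Let $\sigma(\pm)=\pm1$, and let $\sigma=0$ on any other action. For $\rho\in[1/2,1)$, define a *core* $\xi_t\in\mathbb R^p$ and its *reading* $\eta_t$ by
$$\xi_{t+1}=\rho\,U_{a_t}\xi_t+\sigma(a_t)e_p,\qquad \eta_t=e_1^\top\xi_t.$$
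The $U_a$ will be upper triangular with unit diagonal, so their products grow polynomially. Hence there is a unique bounded solution, and $\xi_t$ depends continuously on the past actions.

**Case I.** Let $p=n-1$ and $q=0$. The actions are $+,-,\mathsf r,1,\dots,p-1$. Put $U_i=I+e_ie_{i+1}^\top$ and $U_\pm=U_{\mathsf r}=I$. Time $t$ is *marked* if $a_t=\mathsf r$. An action sequence is *quiet* if it contains no $\mathsf r$.

**Case II.** Let $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil-1\ge3$. Put $U_\pm=U=I+\sum_{i<p}e_ie_{i+1}^\top$. Time $t$ is *marked* if $a_{t-1}=+$ and $a_t=\dots=a_{t+q-1}=-$. A sequence is *quiet* if it has no three consecutive minuses.

In both cases $n=p+q+1$. Put $\Lambda=L+q$. For a word $w$, let $\tilde w$ be the two-sided sequence that equals $w$ on $[1,|w|]$ and $+$ elsewhere. A marked time never carries the letter $+$, so all marked times of $\tilde w$ lie in $[1,|w|]$.

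**Lemma B.1 (Cancellation).** *For every $w\in\mathcal A^\Lambda$ there is a vector $\xi^w$, bounded uniformly in $\rho$, such that running $w$ from $\xi_1=\xi^w$ gives $\eta_t=0$ at every marked time of $\tilde w$.*

*Proof.* The vectors $\zeta_t=\rho^{1-t}\xi_t$ obey $\zeta_{t+1}=U_{w_t}\zeta_t+\rho^{-t}\sigma(w_t)e_p$. The list of values $e_1^\top\zeta_t$ at marked times is therefore
$$B\xi_1+\sum_{j:\,w_j=\pm}\rho^{-j}\sigma(w_j)g_j,$$
where the matrix $B$ and the vectors $g_j$ do not depend on $\rho$. It suffices to show that each $g_j$ is in the column space of $B$.

*Case II.* Marked times are at least $q+1$ apart and lie in $[1,\Lambda-q+1]=[1,p(q+1)]$. So there are at most $p$ of them. As $\xi_1$ varies, $t\mapsto e_1^\top U^{t-1}\xi_1$ ranges over all polynomials of degree less than $p$. By interpolation, $B$ has full row rank.

*Case I.* Form a directed graph with vertices $(i,t)$, for levels $1\le i\le p$ and times $1\le t\le\Lambda+1$, and horizontal edges $(i,t)\to(i,t+1)$. For each $t\le\Lambda$, add one descending edge:

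- $(i+1,t)\to(i,t+1)$ if $w_t=i$;
- $(1,t)\to(0,t+1)$, into a new sink, if $w_t=\mathsf r$;
- $(p+1,t)\to(p,t+1)$, from a new source, if $w_t=\pm$.

The entries of $B$ count paths from the left sources $(i,1)$ to the sinks. The entries of $g_j$ count paths from $(p+1,j)$ to the sinks.

The Lindström–Gessel–Viennot lemma states that a minor of a path-counting matrix of an acyclic graph is the signed count of vertex-disjoint path systems joining its sources to its sinks (Lindström 1973; Gessel and Viennot 1985). Our graph is planar, with sources and sinks on disjoint arcs of its boundary, so all systems counted by one minor have the same sign. The rank of a set of columns is thus the largest number of vertex-disjoint paths from the corresponding sources to sinks.

If $[B\ g_j]$ had rank $p+1$, these paths would use $1+2+\dots+(p+1)=\binom{n+1}2$ distinct descending edges. There are only $\Lambda=\binom{n+1}2-1$. This settles the case $\operatorname{rank}B=p$.

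Suppose instead that $\operatorname{rank}B=r<p$. By Menger's theorem, some set $C$ of $r$ vertices meets every path from a left source to a sink. It misses some level $i\in[1,p]$ entirely. Any path from $(p+1,j)$ to a sink visits level $i$. Replace the part before that visit by the horizontal path from $(i,1)$. The new path meets $C$, so the original one does too. Hence $\operatorname{rank}[B\ g_j]\le r$, as required. ∎

Let $\Xi$ be the set of values of $\xi_1$ produced by quiet pasts that end in $\Lambda$ pluses.

**Lemma B.2 (Steering).** *Any fixed ball is contained in $\operatorname{conv}\Xi$ once $\rho$ is close enough to $1$.*

*Proof.* Use the two blocks $(1,2,\dots,p-1,\pm)$ in Case I, and the two blocks $(\pm,\mp,\pm)$ in Case II. All concatenations of blocks are quiet. A block of length $k$ acts by $\xi\mapsto\rho^kW\xi\pm v_\rho$. In Case I, $W=U_{p-1}\cdots U_1$ and $v_\rho=e_p$. In Case II, $W=U^3$ and $v_\rho=(\rho^2U^2-\rho U+I)e_p$.

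Left-infinite concatenations produce the compact set of sums $\sum_{j\ge0}\pm\rho^{kj}W^jv_\rho$. Its support function in a unit direction $\theta$ is
$$\sum_{j\ge0}\rho^{kj}\,|\theta^\top W^jv_\rho|.$$
The superdiagonal entries of $W$ and the last entry of $v_1$ are nonzero. So the vectors $(W-I)^iv_1$, for $0\le i<p$, form a basis, and $j\mapsto\theta^\top W^jv_1$ is a nonzero polynomial. At $\rho=1$ the series therefore diverges for every $\theta$.

By compactness of the sphere, for any $R$ some partial sum exceeds $R$ for all $\theta$. This persists for $\rho$ near $1$, so the convex hull contains the ball of radius $R$. Appending $\Lambda$ pluses applies an affine map that tends to an invertible one as $\rho\to1$, which proves the claim. ∎

From now on, fix $\rho<1$ so that every $\xi^w$ is interior to $\operatorname{conv}\Xi$.

### B.2 The Policy

For $w\in\mathcal A^\Lambda$, let $I(w)$ be the set of times marked by a pattern lying wholly inside $w$. Let $G$ be the vector with coordinates
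$$G_{w,t}=\mathbb 1\{a_{1:\Lambda}=w\}\,\eta_t,\qquad w\in\mathcal A^\Lambda,\ t\in I(w).$$

**Lemma B.3 (Masking).** *Some finite-order Markov blind policy with positive transition probabilities has $\mathbb EG=0$.*

*Proof.* Let $\mathcal C$ be the convex cone of nonnegative multiples of the vectors $\mathbb E_\pi G$, as $\pi$ ranges over all stationary action laws.

For a word $v$ and numbers $\eta_1,\dots,\eta_{|v|}$, let $\Phi(v,\eta)$ be the sum of $G$ over all time shifts of the pair $(\tilde v,\eta)$. This is a finite sum involving only the values $\eta_t$ at marked times of $\tilde v$. For $|w|=\Lambda$, write $\Phi_w(\xi)$ for its value when $\eta$ is generated by running $w$ from $\xi_1=\xi$.

The map $\Phi_w$ is affine and vanishes at $\xi^w$, so its range $\mathcal E_w$ is a linear space. Put $\mathcal E=\sum_w\mathcal E_w$.

*Step 1: $\mathcal E\subseteq\overline{\mathcal C}$.* Let $\xi\in\Xi$ be produced by the past $a_{\le0}$. For $j\ge\Lambda$, let $\pi$ repeat the word $a_{-j:0}\,w\,(+)^\Lambda$ periodically, with a uniformly random phase. Marked times occur only inside copies of $w$, and each copy has $\Lambda$ pluses on both sides. As $j\to\infty$, the core at the start of each copy tends to $\xi$. Hence the period times $\mathbb E_\pi G$ tends to $\Phi_w(\xi)$.

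Thus $\overline{\mathcal C}$ contains $\Phi_w(\operatorname{conv}\Xi)$, which is a neighbourhood of zero in $\mathcal E_w$. Being a convex cone, $\overline{\mathcal C}$ contains $\mathcal E$.

*Step 2: $\mathcal C\subseteq\mathcal E$.* For every stationary $\pi$ we claim that
$$\mathbb E_\pi G=\mathbb E_\pi\Phi(a_{1:\Lambda},\eta)-\mathbb E_\pi\Phi(a_{1:\Lambda-1},\eta).\tag{4}$$
The first term on the right sums over the window $a_{1:\Lambda}$ and the padded windows
$$(+)^{\Lambda-j}a_{1:j}\quad\text{and}\quad a_{\Lambda-j+1:\Lambda}(+)^{\Lambda-j},\qquad1\le j<\Lambda.$$
The second sums over
$$(+)^{\Lambda-j}a_{1:j}\quad\text{and}\quad a_{\Lambda-j:\Lambda-1}(+)^{\Lambda-j},\qquad1\le j<\Lambda.$$
The contribution of a padded window depends only on its $j$ original actions and the readings at those times. By stationarity, these contributions cancel in expectation, which proves (4).

Both terms on the right of (4) lie in $\mathcal E$. For the second, note that appending $+$ to $v$ does not change $\tilde v$.

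*Step 3: a Markov policy.* A dense convex subset of a finite-dimensional space is the whole space, so $\mathcal C=\mathcal E$. If $\mathcal E=0$, the white policy works. Otherwise, choose stationary laws $\pi_0,\dots,\pi_d$, where $d=\dim\mathcal E$, whose vectors $\mathbb E_{\pi_i}G$ are the vertices of a simplex with zero in its interior. Mixing a little of the white policy into each $\pi_i$ preserves this property and makes them exploring.

Let $D\subset\mathcal E$ be a closed ball around zero inside the simplex. For $s\in D$, let $\pi_s$ be the mixture of the $\pi_i$ with $\mathbb E_{\pi_s}G=s$. Let $\pi_s^{(m)}$ be the stationary order-$m$ Markov law with the same $(m+1)$-letter marginals. Its transition probabilities are positive.

Define $F_m(s)=\mathbb E_{\pi_s^{(m)}}G$, which lies in $\mathcal E$ by Step 2. Since $G$ is continuous, it is a uniform limit of functions of finitely many consecutive actions. Hence $F_m$ is continuous, and $F_m(s)\to s$ uniformly on $D$. For large $m$, the map $s\mapsto s-F_m(s)$ sends $D$ into itself. By Brouwer's theorem it has a fixed point, and there $F_m(s)=0$. ∎

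### B.3 The Hidden Markov Model

In Case II, add a delay line $z_t\in\mathbb R^q$ with
$$z_{t+1,1}=\mathbb 1\{a_t=+\}\,e_1^\top\xi_{t+1},\qquad z_{t+1,i+1}=\mathbb 1\{a_t=-\}\,z_{t,i}.$$
In Case I, $z$ is empty. The vector $x_t=(1,\xi_t,z_t)\in\mathbb R^n$ evolves linearly, as $x_{t+1}=T_{a_t}x_t$. Let $\mathbf 1^\top$ be its first coordinate, and let $e_0=(1,0,0)$.

Put $c_a^\top x=\mathbb 1\{a=\mathsf r\}\,e_1^\top\xi$ in Case I, and $c_a^\top x=\mathbb 1\{a=-\}\,e_q^\top z$ in Case II. Then $c_{a_s}^\top x_s$ equals $\eta_t$ if a pattern marking $t$ occupies the interval $[s-q,s]$, and it is zero otherwise. For $1\le s\le L$, this interval lies in $[1-q,L]$, which has length $\Lambda$. Lemma B.3 and stationarity give
$$\mathbb E[c_{a_s}^\top x_s\mid a_{1:L}]=0,\qquad1\le s\le L.\tag{5}$$
For small $\kappa>0$ and $o=\pm1$, define
$$M_{ao}=\tfrac12\left(T_a+o\,\kappa^ne_0c_a^\top\right).$$

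*Positivity.* Rescale coordinate $i$ of $\xi$ by $\kappa^{p+1-i}$ and coordinate $i$ of $z$ by $\kappa^{p+i}$. In the new coordinates, $M_{ao}\to\frac12\operatorname{diag}(1,\rho I_p,0)$ as $\kappa\to0$.

Choose simplices with vertices $s_0,\dots,s_p\in\mathbb R^p$ and $r_0,\dots,r_q\in\mathbb R^q$, each with zero in its interior. The $n$ vectors
$$(1,s_i,0)\quad(1\le i\le p),\qquad(1,s_0,r_j)\quad(0\le j\le q)$$
form a basis. In this basis $\mathbf 1^\top$ is the all-ones functional, and every vector $(1,\rho s_i,0)$ with $0\le i\le p$ has strictly positive coordinates. So the limit matrix is strictly positive. For small $\kappa$, the $M_{ao}$ therefore define a positive IO-HMM with $n$ states.

*The window law.* Let $J\subseteq\{1,\dots,L\}$ be nonempty, and let $s=\min J$. Given all actions,
$$\mathbb E\Big[\prod_{t\in J}o_t\,\Big|\,a\Big]=\mathbf 1^\top D_L\cdots D_1x_1,$$
where $D_t=\kappa^ne_0c_{a_t}^\top$ for $t\in J$ and $D_t=T_{a_t}$ otherwise. This expression is $c_{a_s}^\top x_s$ times a function of $a_{1:L}$. By (5), its mean given $a_{1:L}$ is zero. All nonconstant Fourier coefficients of the conditional law of $o_{1:L}$ thus vanish, so that law is uniform.

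*Inequivalence.* The function $\mathbb E[o_s\mid a]=\kappa^nc_{a_s}^\top x_s$ is continuous in the action sequence. It is not identically zero: some past defining $\Xi$ gives $\eta_1\ne0$, and that past can be continued so that time $1$ is marked. The white policy has full support, so this function is nonzero with positive probability under it. For the fair coin it is identically zero. ∎

## C Proof of Theorem 5

Let $Z=(\mathcal A\times\mathcal O)^{L-1}$. For $z\in Z$ and a pair $(a,o)$, let $z'$ be $zao$ with its first pair removed. Consider the following linear equations in a function $f$ and vectors $\alpha_z\in\mathbb R^n$:
$$\alpha_z^\top=\sum_o\big(f(zao)\mathbf 1+\alpha_{z'}\big)^\top M_{ao}\qquad\text{for all }z,a.\tag{6}$$
They express $f$ as a potential-based reward in the sense of Ng, Harada and Russell (1999), with a potential that may depend on the hidden state $s_t$. They always have the $|Z|$-dimensional space of *trivial solutions*
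$$\alpha_z=g(z)\mathbf 1,\qquad f(zao)=g(z)-g(z').$$

### C.1 Below the Threshold

For $L=1$, (6) has $n|\mathcal A|$ equations in $n+|\mathcal A||\mathcal O|$ unknowns. Under the hypothesis of part 1, its solution space has dimension at least two. Solutions with $f=0$ satisfy $\alpha^\top=\alpha^\top T_a$, so $\alpha$ is constant by positivity. Hence some solution has $f\ne0$, and for $L=1$ such an $f$ is nontrivial. Equation (6) says that
$$\mathbb E[f(a_t,o_t)+\alpha(s_{t+1})-\alpha(s_t)\mid s_t,a_t]=0.$$
By stationarity, $f$ has mean zero under every policy. This proves part 1.

### C.2 At and Above the Threshold

**Lemma C.1.** *Under the hypothesis of part 2, almost every system has these properties:*

1. *for every $L$, (6) has only trivial solutions;*
2. *every $M_{ao}$ is invertible;*
3. *the $M_{ao}$ generate the algebra of all $n\times n$ matrices.*

*Proof.* Positive IO-HMMs form an open subset of the affine space defined by $\mathbf 1^\top T_a=\mathbf 1^\top$. Each property, with $L$ fixed in the first, says that a matrix depending polynomially on $M$ has its largest possible rank. There are countably many such conditions. It suffices to satisfy each at one point of the affine space.

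This is immediate for property 2. For property 3, two matrices belonging to different actions can be chosen freely. Take a diagonal matrix with distinct entries and a cyclic permutation matrix.

For property 1, rewrite the hypothesis as $|\mathcal A|(n-|\mathcal O|)\ge n-1$. Counting codimensions in $\mathbb R^n/\mathbb R\mathbf 1$, we can choose subspaces $F_a\ni\mathbf 1$ of dimension $|\mathcal O|$ with $\bigcap_aF_a=\mathbb R\mathbf 1$. Choose a basis $(r_{ao})_o$ of $F_a$ that sums to $\mathbf 1$. Put $M_{ao}=\nu r_{ao}^\top$ for a probability vector $\nu$. Then (6) reads
$$\alpha_z=\sum_o\big(f(zao)+\alpha_{z'}^\top\nu\big)\,r_{ao}.$$
So $\alpha_z$ lies in every $F_a$, and $\alpha_z=g(z)\mathbf 1$ for some $g$. Independence of the $r_{ao}$ now gives $f(zao)+g(z')=g(z)$. ∎

Fix such a system $M$ and a length $L$. Let $\mathcal P$ be the affine space of signed measures on windows that have total mass one and give mean zero to all trivial moments. For each memory $m\ge L-1$, the window law is a smooth $\mathcal P$-valued function of the system and the policy. Indeed, it is computed from the stationary law of an irreducible finite Markov chain.

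Let $\mathcal D_m$ be the range of its derivative with respect to the policy, at $M$ and the white policy. These spaces increase with $m$.

**Lemma C.2.** *A function $f$ that annihilates every $\mathcal D_m$ is a constant plus a trivial moment.*

*Proof.* Subtract a constant so that $f$ has mean zero under the white policy. Under that policy, the last $L-1$ pairs together with the hidden state form an irreducible chain. Its Poisson equation therefore has a solution $\alpha_z(s)$. This means that the vectors
$$d_{za}^\top=\sum_o\big(f(zao)\mathbf 1+\alpha_{z'}\big)^\top M_{ao}-\alpha_z^\top$$
satisfy $\sum_ad_{za}=0$.

Let $\pi$ have memory $m$. For a history $h$ of $m$ pairs, let $z(h)$ be its last $L-1$ pairs. Let $\beta_\pi(h)$ be the vector of stationary joint probabilities of $h$ and the current hidden state. The $\alpha$ terms telescope in expectation, so
$$\mathbb E_\pi f=\sum_{h,a}\big(\pi(a\mid h)-|\mathcal A|^{-1}\big)\,d_{z(h)a}^\top\,\beta_\pi(h).$$
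This is the usual policy gradient calculation (Sutton et al. 2000).

At the white policy, $\beta_\pi(h)=|\mathcal A|^{-m}M_h\bar x$. Since the derivative of $\mathbb E_\pi f$ vanishes there, $d_{z(h)a}^\top M_h\bar x$ does not depend on $a$. Its sum over $a$ is zero, so it is zero. Letting $m$ vary, we get
$$d_{za}^\top M_zM_\tau\bar x=0\qquad\text{for every test }\tau.$$
The vectors $M_\tau\bar x$ span $\mathbb R^n$ by property 3, and $M_z$ is invertible by property 2. Hence $d_{za}=0$, which is (6). By property 1, $f$ is trivial. ∎

A policy-free moment annihilates every $\mathcal D_m$ and has mean zero. By Lemma C.2 it is trivial, which proves the first claim of part 2.

The tangent space of $\mathcal P$ is the annihilator of the constants and the trivial moments. Lemma C.2 therefore shows that $\mathcal D_m$ is this whole space for some $m$. By the implicit function theorem, every $M'$ near $M$ has a memory-$m$ policy $\pi(M')$ under which its window law equals the white-policy window law of $M$. Moreover, $\pi(M')$ tends to the white policy as $M'\to M$. Shrinking the neighbourhood brings all action probabilities within $\epsilon$ of uniform. ∎
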